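# Least empirical risk tests when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_n(\alpha)=n^{-1}\sum_{i=1}^n f(\alpha,Z_i)$, where the $Z_i$ are iid and $f$ is convex, but not necessarily differentiable, in $\alpha\in\mathbb R^d$. Assume that near its minimum the risk has a well-conditioned Lipschitz Hessian, and that the subgradients are subexponential with well-conditioned covariance. If $d^2\log^4 n/n\to0$, then the Lagrange multiplier and Wald statistics are approximately chi-square, for any number of linear restrictions. So is the rescaled likelihood ratio statistic when the Hessian and the covariance are proportional. The nuisance matrices can be estimated from a vanishing fraction of the data. For $d$ of order $\sqrt n$, the Wald and likelihood ratio approximations can fail, whatever the number of restrictions.

*Key words and phrases*: convex minimization, increasing dimension, least absolute deviations, tests of significance.

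## 0. Introduction

Niemiro (1993, Theorem 5) extended the Lagrange multiplier (*LM*), Wald (*W*) and likelihood ratio (*LR*) tests to least empirical risk (*LER*) procedures with an arbitrary convex loss. Only the risk has to be smooth, so least absolute deviations (*LAD*) and the perceptron criterion are covered. That theorem concerns a fixed dimension $d$, as do the general limit theorems of Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and Brunel (2025).

When $d$ grows, the available results depend on the smoothness of the loss. Portnoy (1985, 1988) treated smooth regression scores and exponential families. He and Shao (2000) obtained normality of linear contrasts under $d^2\log d=o(n)$ for Lipschitz scores, but needed $d^3\log^2d=o(n)$ for scores with jumps; see also Welsh (1989). He, Pan, Tan and Zhou (2023) report the cubic condition as the best known for quantile regression, and reach $d^{8/3}=o(n)$ by smoothing the estimator. More is known for special designs, such as panels (Galvao, Gu and Volgushev, 2020).

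We prove Niemiro's theorem for $d^2\log^4n=o(n)$ (Theorem 4). The loss is a general convex function, with no regression structure or entropy condition, and the minimizers are the exact ones. The number $p$ of restrictions may be anything from $1$ to $d$. We also treat local alternatives and construct estimates of the nuisance matrices. Theorem 5 shows that for *W* and *LR* this range of $d$ is optimal up to the logarithm, for every $p$. The price of letting $d$ grow is that our conditions (B) and (C) are stronger than Niemiro's.

The proof perturbs $Q_n$ by a random linear term and expands a Jacobian into terms involving at most $d$ observations. Areces, Duchi and Sommers (2026) used this device to bound the norm of the population gradient at the order $\sqrt{d/n}$. An ancestor is the exact density of the *LAD* estimator (Bassett and Koenker, 1978). Tests require accuracy $o(n^{-1/2})$ in directions that depend on the estimator. We get it from a conditional exponential inequality, whose proof uses a variant of the saddlepoint estimate of Katsevich (2025).

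## 1. Definitions and assumptions

Let $Z,Z_1,\dots,Z_n$ be iid, and put
$$Q(\alpha)=\mathbb Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i),\qquad\alpha\in\mathbb R^d.$$
Let $\alpha_*$ minimize $Q$. Fix a jointly measurable subgradient $\partial f(\alpha,z)$, let $\partial Q_n$ be its sample mean, and write
$$\gamma_n=\partial Q_n(\alpha_*),\qquad D=\nabla^2Q(\alpha_*),\qquad V=\operatorname{Var}\partial f(\alpha_*,Z).$$
The euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable, $\|Y\|_\psi=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$.

Everything may depend on $n$, except the constant $K\ge1$ in the following conditions.

- **(A)** $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex for every $z$.
- **(B)** On $\{|\alpha-\alpha_*|<1/K\}$ the risk is of class $C^2$, and $\|\nabla^2Q(\alpha)-D\|\le K|\alpha-\alpha_*|$. Moreover, $I/K\le D\le KI$.
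- **(C)** $\|v^T\partial f(\alpha,Z)\|_\psi\le K$ for $|v|=1$ and $|\alpha-\alpha_*|<1/K$. Moreover, $V\ge I/K$.
- **(G)** $d^2\log^4n/n\to0$.

Note that $\mathbb E\partial f(\alpha,Z)=\nabla Q(\alpha)$ on this ball, because the left side is a subgradient of $Q$.

Let $H$ be a $p\times d$ matrix of rank $p\ge1$, and let $L=\{\alpha:H\alpha=c\}$. The null hypothesis is

- **(H)** $\alpha_*\in L$.

To include local alternatives, we assume only

- **(H′)** there is $\alpha_0\in L$ with $n|\alpha_0-\alpha_*|^2\le K\sqrt p$.

Conditions (A–C), (G) and (H′) are in force unless stated otherwise. Let $\alpha_n$ and $\dot\alpha_n$ be any measurable minimizers of $Q_n$ over $\mathbb R^d$ and over $L$. We shall see that they exist with probability tending to one.

The letter $C$ denotes positive constants depending only on $K$, and inequalities are asserted for large $n$. *With high probability* means with probability at least $1-C/n$. Put
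$$\ell=\log n,\qquad\varepsilon=\frac{d\ell^2}n,\qquad\delta=\sqrt{\frac{d+\ell}n},\qquad\kappa_q=\varepsilon+\sqrt{\frac{(q+\ell)\ell\delta}n}.$$
We have $\delta^2\ell\le2\varepsilon$ and $\sqrt p\,\ell\delta\le2\sqrt n\,\varepsilon$. Condition (G) says that $\sqrt n\,\varepsilon\to0$, so
$$\varepsilon\le n^{-1/2}\le\delta\le n^{-1/4},\qquad\sqrt n\,\kappa_1\to0,\qquad n\kappa_p^2=o(\sqrt p).\tag{1}$$

As in Niemiro (1993), let
$$A=D^{-1}H^T(HD^{-1}VD^{-1}H^T)^{-1}HD^{-1},\qquad B=D^{-1}H^T(HD^{-1}H^T)^{-1}HD^{-1}.$$

The substitution $\alpha\mapsto D^{1/2}(\alpha-\alpha_*)$ preserves our assumptions, with a larger $K$. In proofs we therefore use *standard coordinates*: $\alpha_*=0$, $D=I$, and $H$ has orthonormal rows. Then $B=P:=H^TH$ is a projection, $A=PAP$ and $\|A\|\le C$.

## 2. Asymptotic representations

We begin with a quantitative form of Theorem 1(b) of Niemiro (1993). This theorem and Proposition 1 are proved in the Appendix.

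**Theorem 1.** *There is $r>0$, depending only on $K$, such that with high probability*
$$|g-g'-\nabla Q(\alpha)+\nabla Q(\beta)|\le C\big(\sqrt{\varepsilon|\alpha-\beta|}+\varepsilon\big)$$
*for all $\alpha,\beta$ within distance $r$ of $\alpha_*$ and all subgradients $g,g'$ of $Q_n$ at $\alpha,\beta$. Here (G) may be relaxed to $\varepsilon\to0$.*

At distance $\delta$ this error is $(d/n)^{3/4}$, apart from logarithms, which leads to the cubic condition. The next proposition gives a smaller error in a single direction, even one that depends on the estimator.

Let $F$ be either $\mathbb R^d$ or $L$. Let $\pi$ and $\pi_L$ be the orthogonal projections onto $F$ and $L$. Call $w$ a *root* if $\pi(w)-w$ is a subgradient of $Q_n$ at $\pi(w)$. The minimizers of $Q_n$ on $F$ are exactly the projections of roots; this is the normal map parametrization of Robinson (1992). In standard coordinates put
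$$\rho_n(\alpha)=\partial Q_n(\alpha)-\gamma_n-\alpha.$$

**Proposition 1.** *In standard coordinates, on an enlarged probability space, there are a random vector $\tilde w$ and an event $\tilde\Omega$ of high probability with the following properties.*

(a) *On $\tilde\Omega$ roots exist, all of them lie within $C\varepsilon$ of $\tilde w$, and*
$$|\tilde w|\le C\delta,\qquad|\partial Q_n(\pi(\tilde w))+\tilde w-\pi(\tilde w)|\le C\varepsilon.$$

(b) *Let $v:\mathbb R^d\to\mathbb R^d$ be a nonrandom Borel map with $|v|\le1$. Let each of $a,b$ be either $\tilde w$ or $\pi_L(\tilde w)$. For $1\le x\le3d\ell$,*
$$\mathbb P\Big(\tilde\Omega,\ \Big|\int_0^1v(\tilde w)^T\rho_n(a+s(b-a))\,ds\Big|>C\big(\varepsilon+\sqrt{x\ell\delta/n}\big)\Big)\le8e^{-x}.$$

**Theorem 2.** *Let $S$ be a nonrandom matrix of rank $q$, with $\|S\|\le1$. With high probability,*
$$|S(\alpha_n-\alpha_*+D^{-1}\gamma_n)|\le C\kappa_q.$$
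*Under (H), the same bound holds for $|S(\dot\alpha_n-\alpha_*+(D^{-1}-B)\gamma_n)|$.*

*Proof.* Put $e=\tilde w+\gamma_n$. By Proposition 1(a), $e=-\rho_n(\pi(\tilde w))+O(\varepsilon)$. Hence, for given $v$ and $S$, with high probability
$$|v(\tilde w)^Te|\le C\kappa_1,\qquad|Se|\le C\kappa_q.\tag{2}$$
The first bound is part (b) with $x=\ell$. For the second, take $x=2q+\ell$ and let $v$ run through a $1/2$-net of the unit sphere in the row space of $S$. Such a net needs at most $5^q$ points.

In standard coordinates, the two remainders in the theorem are $e+O(\varepsilon)$ for $F=\mathbb R^d$ and $(I-P)e+O(\varepsilon)$ for $F=L$. ∎

## 3. Linear hypotheses

Given symmetric estimates $\widehat D,\widehat V$, let $\widehat A$ be the corresponding estimate of $A$. The three statistics are
$$R_n=n\,\partial Q_n(\dot\alpha_n)^T\widehat A\,\partial Q_n(\dot\alpha_n),\tag{LM}$$
$$W_n=n(H\alpha_n-c)^T(H\widehat D^{-1}\widehat V\widehat D^{-1}H^T)^{-1}(H\alpha_n-c),\tag{W}$$
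$$\Lambda_n=n\big(Q_n(\dot\alpha_n)-Q_n(\alpha_n)\big).\tag{LR}$$
Write $R_n^\circ,W_n^\circ$ when the true $D,V$ are used. Since $\chi^2(p)$ has standard deviation $\sqrt{2p}$, we need expansions with error $o_p(\sqrt p)$.

**Theorem 3.** *Let $y=\gamma_n+D(\alpha_0-\alpha_*)$. Then*
$$R_n^\circ=ny^TAy+o_p(\sqrt p),\qquad W_n^\circ=ny^TAy+o_p(\sqrt p),\qquad2\Lambda_n=ny^TBy+o_p(\sqrt p).$$

*Proof.* For either choice of $F$, put $u=\tilde w-\pi_L(\tilde w)=Pe-Py$. By (1), (2) and $\mathbb E|P\gamma_n|^2\le Cp/n$, we have $|u|=O_p(\sqrt{p/n})$.

Let $M=PMP$ be nonrandom and symmetric, with $\|M\|\le C$. Then
$$y^TMy=u^TMu-2u^TMe+e^TMe.$$
The direction of $Mu$ is a function of $\tilde w$. By (2), the last two terms are $O_p(|u|\kappa_1+\kappa_p^2)$. Thus (1) gives
$$nu^TMu=ny^TMy+o_p(\sqrt p),\tag{3}$$
with bounds on the error and its probability that do not depend on $M$.

For $F=\mathbb R^d$, Proposition 1(a) gives $H\alpha_n-c=Hu+O(\varepsilon)$. For $F=L$, together with Theorem 1, it gives $\partial Q_n(\dot\alpha_n)=-u+O(\varepsilon)$. Taking $M=A$ proves the first two assertions.

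For either $F$, integration along a segment yields
$$Q_n(\pi_L(\tilde w))-Q_n(\tilde w)=\tfrac12|u|^2-u^Te-\int_0^1u^T\rho_n(\tilde w-su)\,ds.\tag{4}$$
By Proposition 1(b), (2) and (3), this equals $\frac12y^TPy+o_p(\sqrt p/n)$. If $w$ is a root, then $\pi(\tilde w)-\pi(w)$ is orthogonal to $\tilde w-\pi(\tilde w)$. Consequently,
$$Q_n(\pi(\tilde w))-\min_FQ_n\le(\pi(\tilde w)-\pi(w))^T\partial Q_n(\pi(\tilde w))\le C\varepsilon^2.$$
For $F=\mathbb R^d$ it follows that $\Lambda_n/n$ is at most (4) plus $C\varepsilon^2$. For $F=L$ it follows that $\Lambda_n/n$ is at least (4) minus $C\varepsilon^2$. These two bounds prove the last assertion. ∎

We next construct estimates of $D$ and $V$. Take an independent auxiliary sample of size $2m$, where $m\le n$ and $d^2\ell^4/m\to0$. By (G) one can choose $m=o(n)$, so it suffices to set aside a vanishing fraction of the data.

Let $\bar\alpha$ be the *LER* estimator from the first half of this sample, and let $Z_1',\dots,Z_m'$ be the second half. Let $\omega$ be the probability density on $\mathbb R^d$ proportional to $(1-|x|^2)_+^2$. With $h=(p\ell)^{-1/2}$ and $f_h(\alpha,z)=\int f(\alpha+hx,z)\omega(x)\,dx$, define
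$$\widehat D=\frac1m\sum_{i=1}^m\nabla^2f_h(\bar\alpha,Z_i'),\qquad\widehat V=\frac1m\sum_{i=1}^m\partial f(\bar\alpha,Z_i')\partial f(\bar\alpha,Z_i')^T,\qquad\widehat\lambda=\frac{\operatorname{tr}\widehat D}{\operatorname{tr}\widehat V}.\tag{5}$$

**Proposition 2.** *For the estimates (5), each of $\widehat D-D$ and $\widehat V-V$ is a sum $\Delta+\Xi$ of symmetric matrices, where $\Delta$ is a function of $\bar\alpha$ and*
$$\|\Delta\|=o_p(p^{-1/2}),\quad\|\Xi\|=o_p(1),\quad\|\Xi\|_F^2=o_p(\sqrt p),\quad\sup_{|v|=1}\mathbb E[(v^T\Xi v)^2\mid\bar\alpha]=o_p(1/p).$$

The proof is in the Appendix. We can now state the main result. The symbol $\approx$ means that the supremum distance between distribution functions tends to zero. Let $\chi^2(p,\nu)$ be the chi-square law with noncentrality
$$\nu=n(H\alpha_*-c)^T(HD^{-1}VD^{-1}H^T)^{-1}(H\alpha_*-c).$$
Under (H) we have $\nu=0$.

**Theorem 4.** *Assume (A–C), (G) and (H′), and let $1\le p\le d$ be arbitrary. Use either the estimates (5), or any estimates whose errors are $o_p(p^{-1/2})$ in operator norm. Then*

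(a) $R_n\approx\chi^2(p,\nu)$;

(b) $W_n\approx\chi^2(p,\nu)$;

(c) $2\widehat\lambda\Lambda_n\approx\chi^2(p,\nu)$, *provided that $\lambda V=D$ for a scalar $\lambda$.*

*Without the last proviso, $2\Lambda_n\approx\zeta^TB\zeta$, where $\zeta\sim\mathrm N(\sqrt nD(\alpha_0-\alpha_*),V)$.*

For bounded $p$, the requirement on the estimates is just consistency.

*Proof. Gaussian approximation.* For $M=A$ or $M=P$, write
$$ny^TMy=\Big|\mu+n^{-1/2}\sum_iY_i\Big|^2.$$
Here $|\mu|^2\le Cp$, and the $Y_i\in\mathbb R^p$ are iid and centered. They satisfy $\operatorname{Var}Y_i\ge I/C$ and $\|v^TY_i\|_\psi\le C|v|$.

Following Lindeberg, replace the $Y_i$ one at a time by Gaussian vectors with the same covariance. If $\phi$ has three bounded derivatives, the third derivative of $x\mapsto\phi(|x|^2/\sqrt p)$ in direction $z$ is bounded by a constant times
$$p^{-3/2}|x^Tz|^3+p^{-1}|x^Tz|\,|z|^2.$$
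In each replacement $x=x_0+\theta z$, where $0\le\theta\le1$ and the summand $z$ is independent of $x_0$. Since $\mathbb E|x_0|^4\le Cp^2$, the $L^3$ norms of $x_0^Tz$ and $|z|^2$ are at most $C\sqrt{p/n}$ and $Cp/n$. The total error is therefore $O(\sqrt{p/n})$, uniformly over translates of $\phi$.

The characteristic function of $T=\zeta^TM\zeta/\sqrt p$ has modulus at most
$$(1+t^2/(Cp))^{-p/4}\le(1+t^2/C)^{-1/4}.$$
Esseen's (1968) inequality states that
$$\sup_x\mathbb P(x\le T\le x+\eta)\le C\eta\int_{|t|\le1/\eta}|\mathbb Ee^{itT}|\,dt.$$
The right side is at most $C\sqrt\eta$. Hence $ny^TMy+o_p(\sqrt p)\approx\zeta^TM\zeta$.

Now $\zeta^TA\zeta\sim\chi^2(p,\nu)$, and $A=\lambda B$ when $\lambda V=D$. So Theorem 3 proves all the assertions when the true $D,V,\lambda$ are used.

*Estimated nuisance parameters.* The quantities $n|\partial Q_n(\dot\alpha_n)|^2$, $n|H\alpha_n-c|^2$ and $\Lambda_n$ are $O_p(p)$. Errors $o_p(p^{-1/2})$ therefore change the statistics by $o_p(\sqrt p)$. This covers $\widehat\lambda$ in (5) too, because $\operatorname{tr}\Xi/d$ is an average of terms $v^T\Xi v$.

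It remains to treat $R_n$ and $W_n$ with the estimates (5). Each equals $nu^T\widehat Mu+o_p(\sqrt p)$, where $\widehat M=M(\widehat D,\widehat V)$ is, respectively,
$$P\widehat AP\qquad\text{or}\qquad H^T(H\widehat D^{-1}\widehat V\widehat D^{-1}H^T)^{-1}H.$$
By independence, (3) allows us to replace $u$ by $y$. The matrix $M'=\widehat M-A$ satisfies $M'=PM'P$ and $\|M'\|=o_p(1)$. Given the auxiliary sample, $ny^TM'y$ has mean $\operatorname{tr}(M'V)+O(\sqrt p\|M'\|)$ and variance at most $C(p+p^2/n)\|M'\|^2$. It thus suffices to show that $\operatorname{tr}(M'V)=o_p(\sqrt p)$.

Consider $\Phi(D',V')=\operatorname{tr}(M(D',V')V)$ in a small operator norm neighborhood of $(D,V)$. Differentiating the products and inverses shows two things. The first differential at increments $E_1,E_2$ is $\operatorname{tr}(G_1E_1+G_2E_2)$, with symmetric $G_j$ of norm at most $C$ and rank at most $Cp$. The second differential is bounded by $C(\|E_1\|_F^2+\|E_2\|_F^2)$.

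Adding the matrices $\Delta$ of Proposition 2 thus changes $\Phi$ by $o_p(\sqrt p)$. Now add the matrices $\Xi$. The linear term is a sum of at most $Cp$ terms $v^T\Xi v$, whose unit vectors and bounded coefficients depend only on $\bar\alpha$. By Proposition 2, this term and the quadratic remainder are both $o_p(\sqrt p)$. ∎

## 4. Examples

The first two examples are growing-dimension versions of examples in Niemiro (1993). Their constants are assumed not to depend on $n$.

**Example 1** (Regression). Let $f(\alpha,x,y)=|y-\alpha^Tx|-|y|$. Suppose that $\|v^TX\|_\psi\le C|v|$ and $\mathbb EXX^T\ge I/C$. Let $Y-\alpha_*^TX$ have a conditional density $q(\cdot\mid X)$ which is bounded by $C$, is $C$-Lipschitz, and is at least $1/C$ at zero. Then
$$\nabla^2Q(\alpha)=2\mathbb E\big[q((\alpha-\alpha_*)^TX\mid X)XX^T\big],\qquad V=\mathbb EXX^T,$$
and (A–C) follow from Hölder's inequality. The conditional median need not be linear. If the error is independent of $X$, Theorem 4(c) applies with $\lambda=2q(0)$.

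**Example 2** (Discrimination). Let $f(\alpha,x,y)=(1-y\alpha^Tx)_+$, with $y=\pm1$. Suppose that in each class $U=YX$ is Gaussian, with mean $\mu$ and covariance $\Sigma$ satisfying $|\mu|\le C$ and $I/C\le\Sigma\le CI$. Assume $1/C\le|\alpha_*|\le C$.

Within a class, the risk is a smooth function of $\alpha^T\mu$ and $\alpha^T\Sigma\alpha$. This gives the upper bounds in (B). The class contributes to $v^TDv$ its prior probability, times the density of $\alpha_*^TU$ at $1$, times
$$\mathbb E[(v^TU)^2\mid\alpha_*^TU=1]=v'^T\Sigma v'+(t+v'^T\mu)^2\ge|v|^2/C.$$
Here $v=t\alpha_*+v'$ with $v'^T\Sigma\alpha_*=0$. Finally, $V\ge I/C$, because $\mathbb P(\alpha_*^TU<1)\ge1/C$ and unit linear forms in $U$ have bounded densities. So (A–C) hold.

**Example 3** (The boundary). We now drop (G).

**Theorem 5.** *Fix $b>0$, and let $1\le p\le d$ be any sequences with $2b\sqrt n\le d\le n$. There are models satisfying (A–C) and (H), with $D=V$, in which neither $W_n^\circ\approx\chi^2(p)$ nor $2\Lambda_n\approx\chi^2(p)$ holds along any subsequence.*

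*Proof.* The hypothesis will be $a=0$, where $a$ consists of the first $p$ coordinates of $\alpha$. We use the following observation. Let $\chi^2\sim\chi^2(p)$. Suppose that $T\le\chi^2+o_p(\sqrt p)$, and that $\mathbb P(T\le\chi^2-\eta\sqrt p)\ge\eta$ for a fixed $\eta>0$. Then $T\not\approx\chi^2(p)$, as one sees by comparing the expectations of $\arctan((\,\cdot-p)/\sqrt p)$.

*Case $p\ge b\sqrt n$.* Take $f=|\alpha|^2/2+|a|^3/3-\alpha^TZ$ with $Z\sim\mathrm N(0,I)$. Then (A–C) hold and $D=V=I$. Let $\tau$ be the norm of the first $p$ coordinates of the sample mean, and put $\chi^2=n\tau^2$. The norm $s$ of the estimate of $a$ solves $s+s^2=\tau$. Both
$$W_n^\circ=ns^2\qquad\text{and}\qquad2\Lambda_n=n(2s\tau-s^2-\tfrac23s^3)$$
are at most $\chi^2-\frac23ns^3$. With probability tending to one, $\frac12\sqrt{p/n}\le\tau\le2$. Then $s\ge\tau/2$ and $ns^3\ge b\sqrt p/64$, so the observation applies.

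*Case $p<b\sqrt n$.* Let $k=\lfloor b\sqrt n\rfloor$ and $\alpha=(a,\beta)\in\mathbb R^p\times\mathbb R^k$. Any remaining coordinates can be given a separate Gaussian location loss, which affects neither statistic. Take
$$f=\tfrac12|\alpha|^2-a^T\xi-\beta^T\zeta+\max(|Y-\beta^TX|,|a|).$$
Here $\xi\sim\mathrm N(0,2I_p)$, $\zeta,X\sim\mathrm N(0,I_k)$ and $Y$ are independent. The density of $Y$ is even, smooth, compactly supported, and equal to $1/2$ on $[-1/2,1/2]$.

Since $\max(|x|,s)=(|x+s|+|x-s|)/2$, the function $\mathbb E\max(|Y-t|,s)$ is smooth in $(t,s^2)$, with bounded derivatives. Near zero it equals a constant plus $(t^2+s^2)/2$. Thus (A–C) hold with an absolute $K$, and $D=V=2I$.

With bars denoting sample means, put
$$G(s)=\min_\beta\Big\{\frac n2|\beta|^2-n\beta^T\bar\zeta+\sum_i\max(|Y_i-\beta^TX_i|,s)\Big\}.$$
This function is convex, nondecreasing and independent of $\bar\xi$. Fix $0<s\le1/4$, and let $r_i$ be the residuals at the minimizer. We have $\max(|r|,s)=\max_{|u|\le1}\{ur+(1-|u|)s\}$. Hence the minimizer is $\bar\zeta+n^{-1}\sum u_iX_i$, where $u_i$ attains this maximum for $r_i$.

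Almost surely at most $k$ residuals have modulus $s$, and their $X_i$ are linearly independent. So the $u_i$ are unique, and
$$G'(s)=N(s)+T(s),\qquad N(s)=\#\{i:|r_i|<s\},\qquad T(s)=\sum_{|r_i|=s}(1-|u_i|)\in[0,k].$$
We claim that, uniformly in $s$,
$$\mathbb E(N(s)-ns)^2\le ns+1,\qquad\mathbb ET(s)\ge k/C.\tag{6}$$

By strong convexity, the minimizer has norm at most $|\bar\zeta+n^{-1}\sum u_i^0X_i|$, where $u_i^0=\operatorname{sign}(Y_i)1\{|Y_i|>s\}$. Given the $Y_i$, this vector is centered Gaussian with covariance at most $2I/n$. So the minimizer has norm at most $n^{-1/5}$, except with probability smaller than any power of $n$. This remains true if some maximum terms are deleted or $\bar\zeta$ is replaced by $0$.

Deleting or inserting a term whose residual has modulus less than $s$ does not move the minimizer. Conditioning on the other terms, we see that $j=1$ or $2$ specified indices are all counted by $N(s)$ with probability $s^j+o(n^{-2})$. This proves the first part of (6).

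For the second part, let $\beta(z)$ be the minimizer with the first maximum term deleted and $\bar\zeta$ replaced by $z$. It is a proximal map, so it is Lipschitz, $0\le\nabla\beta\le I$ almost everywhere, and $z^T(\beta(z)-\beta(0))\ge|\beta(z)-\beta(0)|^2$. Rotational invariance gives $\mathbb E\nabla\beta(\bar\zeta)=\mu I$ for a scalar $\mu$.

Apply Theorem 1 to the loss in $\beta$, with $s$ fixed. The optimality conditions then give, with probability tending to one,
$$|\bar\zeta|\le C|\beta(\bar\zeta)-\beta(0)|+Ck\ell^2/n.$$
Gaussian integration by parts now yields
$$k\mu=n\mathbb E\,\bar\zeta^T(\beta(\bar\zeta)-\beta(0))\ge n\mathbb E|\beta(\bar\zeta)-\beta(0)|^2\ge k/C.$$

The function $t(u)=X_1^T\beta(\bar\zeta+uX_1/n)$ is continuous, nondecreasing and independent of $Y_1$. Given $X_1$, for $0\le u\le1/2$, the shift changes the law of $\bar\zeta$ by at most $|X_1|/\sqrt n$ in total variation. Therefore
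$$\mathbb E\big(t(1/2)-t(0)\big)\ge\mathbb E\,\frac{|X_1|^2}{2n}\Big(\mu-\frac{|X_1|}{\sqrt n}\Big)\ge\frac k{Cn}.$$
If $Y_1\in(s+t(0),s+t(1/2)]$, the optimality conditions give $r_1=s$ and $0<u_1\le1/2$. This interval lies in $[-1/2,1/2]$, except with probability smaller than any power of $n$. Each index thus contributes at least $k/(Cn)$ to $\mathbb ET(s)$, and (6) is proved.

Let $\chi^2=n|\bar\xi|^2/2$. The norm $\hat s$ of the estimate of $a$ attains the maximum in
$$\Lambda_n=\max_{s\ge0}\{ns|\bar\xi|-ns^2/2-G(s)+G(0)\},$$
and $W_n^\circ=2n\hat s^2$. Let $x$ be the median of $\chi$, and put $s=x/\sqrt{2n}$. We have $W_n^\circ\le x^2$ whenever $n|\bar\xi|\le ns+G'(s)$. By (6), this condition reads
$$\chi\le x+T(s)/\sqrt{2n}+o_p(1).$$
The variable $T(s)$ is independent of $\chi$. By (6) and $0\le T(s)\le k$, it exceeds $k/C$ with probability at least $1/C$. Since $\chi-x\to_d\mathrm N(0,1/2)$ when $p\to\infty$, we get $\liminf\mathbb P(W_n^\circ\le x^2)>1/2$, whether or not $p$ is bounded.

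Finally, $\hat s\le|\bar\xi|=O_p(\sqrt{p/n})$. Integrating the first bound in (6) gives
$$2\Lambda_n=\chi^2-2n(\hat s-|\bar\xi|/2)^2-2\int_0^{\hat s}T(s)\,ds+o_p(\sqrt p).$$
Put $s_1=\frac14\sqrt{p/n}$. The events $\{|\bar\xi|\ge4s_1\}$ and $\{\int_0^{s_1}T\ge ks_1/C\}$ are independent, and their probabilities are bounded away from zero. On their intersection, the two subtracted terms total at least $2\min(ns_1^2,ks_1/C)$. This exceeds a fixed positive multiple of $\sqrt p$, so the observation applies. ∎

In the second case the risk is infinitely smooth, and the failure comes from observations lying at corners of the loss. We make no corresponding claim for *LM*. We also leave open how far the logarithmic factor in (G) can be reduced.

## Appendix

We use standard coordinates and take $r=1/(16K)$. Then $\|\nabla^2Q(\alpha)-I\|\le1/2$ for $|\alpha|\le8r$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points, so that $|g|\le2\max_{v\in\mathcal N}v^Tg$ for every $g$. In the lemmas, constants in the conclusions depend only on $K$ and on constants in the hypotheses. Lemmas 1–3 need only $\varepsilon\to0$ in place of (G).

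**Lemma 1.** *If $|\alpha|,|\beta|\le2r$ and $|v|=1$, then*
$$\mathbb E|v^T(\partial f(\alpha,Z)-\partial f(\beta,Z))|\le6|\alpha-\beta|.$$

*Proof.* Let $s=|\alpha-\beta|>0$. The function $g(x)=f(x,Z)-f(\beta,Z)-(x-\beta)^T\partial f(\beta,Z)$ is convex and nonnegative. Its subgradient inequality at $\alpha$ gives
$$s\,|v^T(\partial f(\alpha,Z)-\partial f(\beta,Z))|\le g(\alpha+sv)+g(\alpha-sv).$$
At both points, $\mathbb Eg(x)\le\frac34|x-\beta|^2\le3s^2$. ∎

**Lemma 2.** *Suppose that $|Y|\le T$, $\|T\|_\psi\le C_0$ and $\mathbb E|Y|\le C_0s$, where $s\ge1/n$. Then*
$$\mathbb E\,|Y|Te^{T/\ell}\le Cs\ell.\tag{7}$$
*For every $x>0$, the mean $\bar Y$ of $m$ independent copies satisfies*
$$\mathbb P\big(|\bar Y-\mathbb EY|>C(\sqrt{s\ell x/m}+\ell x/m)\big)\le2e^{-x}.\tag{8}$$

*Proof.* The event $T\le2C_0\ell$ contributes at most $Cs\ell$ to (7). On its complement, $T^2e^{T/\ell}\le Ce^{T/(2C_0)}\le Ce^{T/C_0}/n$. This proves (7).

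Since $e^z\le1+z+z^2e^{|z|}$, we obtain $\log\mathbb Ee^{t(Y-\mathbb EY)}\le Ct^2s\ell$ for $|t|\le1/\ell$. Chernoff's bound gives (8). ∎

**Lemma 3.** *With high probability, $|\gamma_n|\le C\delta$, the function $Q_n$ is $C$-Lipschitz on $\{|\alpha|\le2r\}$, and*
$$\Big|\sum_{i\in J}\partial f(\alpha,Z_i)\Big|\le Cd\ell$$
*for all $|\alpha|\le2r$ and all index sets $J$ with $|J|\le d$.*

*Proof.* The first bound follows from Bernstein's inequality on $\mathcal N$.

For any index set $J$, denote the displayed sum by $g_J(\alpha)$. Choose $u\in\mathcal N$ with $u^Tg_J(\alpha)\ge|g_J(\alpha)|/2$. By monotonicity of subgradients,
$$2r|g_J(\alpha)|\le(8ru-\alpha)^Tg_J(\alpha)\le(8ru-\alpha)^Tg_J(8ru)\le10r|g_J(8ru)|.$$
Thus $\sup_{|\alpha|\le2r}|g_J(\alpha)|\le10\max_{u,v\in\mathcal N}v^Tg_J(8ru)$. By (C), each variable in this maximum exceeds $K(|J|+x)$ with probability at most $e^{-x}$. Take $x=Cd\ell$ and a union bound over $u,v$, the sets with $|J|\le d$, and the full set $\{1,\dots,n\}$. ∎

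*Proof of Theorem 1.* Choose an $\varepsilon^2$-net of the ball of radius $r$, with at most $e^{Cd\ell}$ points. For $a,b$ in this net and $v\in\mathcal N$, consider
$$Y=\frac{f(a+\varepsilon v,Z)-f(a,Z)}\varepsilon-\frac{f(b,Z)-f(b-\varepsilon v,Z)}\varepsilon.$$
It equals $\int_0^1v^T(\partial f(a+s\varepsilon v,Z)-\partial f(b-s\varepsilon v,Z))\,ds$. Hence $\|Y\|_\psi\le2K$ and $\mathbb EY=v^T(\nabla Q(a)-\nabla Q(b))+O(\varepsilon)$. By Lemma 1, $\mathbb E|Y|\le C(|a-b|+\varepsilon)$. Inequality (8), with $x=Cd\ell$, shows that with high probability
$$|\bar Y-\mathbb EY|\le C(\sqrt{\varepsilon|a-b|}+\varepsilon)$$
for all these $a,b,v$.

Given $\alpha,\beta$, take the nearest net points $a,b$. Convexity and the Lipschitz bound of Lemma 3 give
$$v^T(g-g')\le\frac{Q_n(\alpha+\varepsilon v)-Q_n(\alpha)}\varepsilon-\frac{Q_n(\beta)-Q_n(\beta-\varepsilon v)}\varepsilon\le\bar Y+C\varepsilon.$$
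Subtract $v^T(\nabla Q(\alpha)-\nabla Q(\beta))$ and maximize over $v\in\mathcal N$. ∎

From now on $\sigma^2=d\ell^2$, and $\xi\sim\mathrm N(0,\sigma^2I_d)$ is independent of everything else. Its density is denoted by $\varphi$. In the next lemma the phase is controlled by the Poincaré inequality, as in Katsevich (2025). Adding $\xi$ removes any need for the summands to have a density.

**Lemma 4.** *Let $X_1,\dots,X_m\in\mathbb R^d$, $n/2\le m\le n$, be iid and centered, with covariance $\Sigma\ge I/C_0$ and $\mathbb E(v^TX_1)^4\le C_0|v|^4$. Put $\Gamma=m\Sigma+\sigma^2I$ and $q_0=(2\pi)^{-d/2}(\det\Gamma)^{-1/2}$. The density of $\sum X_j+\xi$ is at most $2q_0$ everywhere, and at least $q_0/2$ at zero.*

*Proof.* Let $\chi$ be the characteristic function of $X_1$, and put
$$\mathcal I=\int e^{-u^T\Gamma u/2}\,du=(2\pi)^dq_0\ge(Cn)^{-d/2}.$$
By Fourier inversion it suffices to prove
$$\int\big|\chi(u)^me^{-\sigma^2|u|^2/2}-e^{-u^T\Gamma u/2}\big|\,du=o(\mathcal I).\tag{9}$$
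Let $\mu_3(u)=\mathbb E(u^TX_1)^3$. For a small constant $\eta>0$ and $|u|\le\eta$,
$$\log\chi(u)=-\tfrac12u^T\Sigma u-\tfrac i6\mu_3(u)+O(|u|^4),\qquad|\chi(u)|\le e^{-u^T\Sigma u/4}.$$

On $\{u^T\Gamma u\le d\ell\}$ we have $|u|^2\le Cd\ell/n$. There the integrand in (9) is at most
$$e^{-u^T\Gamma u/2}\big(m|\mu_3(u)|+Cd^2\ell^2/n\big).$$
Let $U\sim\mathrm N(0,\Gamma^{-1})$. The function $\mu_3$ is odd, and $|\nabla\mu_3(u)|\le C|u|^2$. The Gaussian Poincaré inequality gives
$$m^2\mathbb E\mu_3(U)^2\le Cm^2\|\Gamma^{-1}\|\,\mathbb E|U|^4\le Cd^2/n.$$
So this region contributes $o(\mathcal I)$.

Outside it, the integrand is at most $2e^{-u^T\Gamma u/4}+1\{|u|>\eta\}e^{-\sigma^2|u|^2/2}$. The first term contributes at most $2e^{-d\ell/8}2^d\mathcal I$. The second contributes at most $e^{-\eta^2d\ell^2/4}(4\pi/\sigma^2)^{d/2}$. Both are $o(\mathcal I)$. ∎

The following inequality says that approximate conditioning on a $d$-dimensional sum has little effect on a sum of small scalar variables.

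**Lemma 5.** *Let $(X_j,Y_j)$, $j\le m$, be iid copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $n/2\le m\le n$. Suppose that*
$$\|v^TX\|_\psi\le C_0|v|,\quad\operatorname{Var}X\ge I/C_0,\quad\|Y\|_\psi\le C_0,\quad\mathbb EY=0,\quad\mathbb E|Y|\le C_0\delta.$$
*Put $S=\sum X_j$. If $|s-\mathbb ES|\le C_0n\delta$ and $|t|\le1/\ell$, then*
$$\mathbb E\big[e^{t\sum Y_j}\varphi(S-s)\big]\le4\exp(C|t|n\varepsilon+Ct^2n\delta\ell)\,\mathbb E\varphi(S-s).$$

*Proof.* We may assume $\mathbb EX=0$. For $|\theta|,|t|\le1/\ell$ put $\mathcal K(\theta,t)=\log\mathbb Ee^{\theta^TX+tY}$, which is nonnegative by Jensen's inequality. Let $\mathbb E_{\theta,t}$ refer to the law with density $e^{\theta^TX+tY-\mathcal K(\theta,t)}$.

By Cauchy–Schwarz, unit linear forms in $(X,Y)$ have bounded fourth moments under all these laws. The derivatives of the covariance $\Sigma_{\theta,t}$ of $X$ are third central moments. Hence $\Sigma_{\theta,t}$ is $C$-Lipschitz in operator norm, and $\Sigma_{\theta,t}\ge I/(2C_0)$.

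Choose $\theta$ to minimize $m\mathcal K(\theta,0)+\sigma^2|\theta|^2/2-\theta^Ts$ over $|\theta|\le1/\ell$. This function vanishes at zero and is at least $n|\theta|^2/C-Cn\delta|\theta|$. So $|\theta|\le C\delta$, the minimum is interior, and
$$s-\sigma^2\theta=\mathbb E_{\theta,0}S.$$
Completing the square gives
$$\mathbb E\big[e^{t\sum Y_j}\varphi(S-s)\big]=e^{m\mathcal K(\theta,t)-\theta^Ts+\sigma^2|\theta|^2/2}\,\mathbb E_{\theta,t}\varphi(S-s+\sigma^2\theta).$$
Apply the upper bound of Lemma 4 at $t$, and its lower bound at $t=0$. The ratio of the two expectations in the statement is at most
$$4\,(\mathbb E_{\theta,0}e^{tY})^m\left(\frac{\det(m\Sigma_{\theta,0}+\sigma^2I)}{\det(m\Sigma_{\theta,t}+\sigma^2I)}\right)^{1/2}.$$
The determinant factor is at most $e^{C|t|d}$, and $d\le n\varepsilon$.

Finally, use (7) with $T=|Y|+|v^TX|$, where $\theta=|\theta|v$ and $|v|=1$. This yields
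$$|\mathbb E_{\theta,0}Y|\le\mathbb E|Y(e^{\theta^TX}-1)|\le C|\theta|\delta\ell\le C\varepsilon,\qquad\mathbb E_{\theta,0}Y^2e^{|tY|}\le C\delta\ell.$$
Thus $\mathbb E_{\theta,0}e^{tY}\le\exp(C|t|\varepsilon+Ct^2\delta\ell)$. ∎

*Proof of Proposition 1.* With the kernel $\omega$ of Section 3, put
$$X(\alpha,z)=\int\partial f(\alpha+\varepsilon x,z)\omega(x)\,dx+\varepsilon\alpha.$$
This is the gradient of a strongly convex $C^2$ function. Define
$$\Psi(w)=\sum_{i=1}^nX(\pi(w),Z_i)+n(w-\pi(w)).$$
Use coordinates parallel and orthogonal to $F$. The parallel component of $\Psi$ is the gradient of a strongly convex function of the parallel coordinate. The orthogonal component is $n$ times the orthogonal coordinate, plus a function of the parallel one. So $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and we set $\tilde w=\Psi^{-1}(\xi)$.

Let $\Omega$ be the event on which Lemma 3 and Theorem 1 hold. Put $\tilde\Omega=\Omega\cap\{|\xi|\le3n\varepsilon\}$. This event has high probability, because $\mathbb P(|\xi|>\sigma(\sqrt d+\sqrt{2\ell}))\le1/n$.

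(a) On $\Omega$, Theorem 1 and (B) give
$$|g-g'-(\alpha-\beta)|\le\tfrac18|\alpha-\beta|+C\varepsilon\tag{10}$$
for all subgradients $g,g'$ at points $\alpha,\beta$ of norm at most $r$. In particular, on $\tilde\Omega$ the gradient field
$$\tilde g(\alpha)=n^{-1}\Big(\sum_iX(\alpha,Z_i)-\xi\Big)$$
is within $C\varepsilon$ of $\partial Q_n(\alpha)$ for $|\alpha|\le r/2$.

By (H′), $|\pi(0)|\le C\delta$. Let $\alpha=\pi(0)+x\in F$ with $|x|=C_1\delta$. Let $g$ be either $\tilde g(\alpha)$ or a subgradient of $Q_n$ at $\alpha$. Taking $\beta=0$ in (10) gives $|g-x|\le|x|/8+C\delta$. Hence $x^Tg>0$ if $C_1$ is large.

By convexity, $Q_n$ and the potential of $\tilde g$ attain their minima on $F$, and only at points of norm at most $C\delta$. Thus roots exist. The minimizer of the potential is $\pi(\tilde w)$, because $\tilde g(\pi(\tilde w))=\pi(\tilde w)-\tilde w$. This identity gives both displayed bounds of (a).

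For a root $w$, apply (10) at $\pi(w)$ and $\pi(\tilde w)$, with $g=\pi(w)-w$ and $g'=\partial Q_n(\pi(\tilde w))$. We get $|w-\tilde w|\le|w-\tilde w|/8+C\varepsilon$, which completes (a).

(b) Let $C_2\delta$ be the bound on $|\tilde w|$ in (a). For $|w|\le C_2\delta$, form $a,b$ from $w$ in place of $\tilde w$. Put $\alpha_s=a+s(b-a)$ and
$$Y(w,z)=\int_0^1v(w)^T\big(\partial f(\alpha_s,z)-\partial f(0,z)-\nabla Q(\alpha_s)\big)\,ds.$$
Then $\mathbb EY(w,Z)=0$ and $\|Y(w,Z)\|_\psi\le C$. Lemma 1 gives $\mathbb E|Y(w,Z)|\le C\delta$. Since $|\nabla Q(\alpha_s)-\alpha_s|\le C\delta^2\le C\varepsilon$, it suffices to bound $n^{-1}\sum_iY(\tilde w,Z_i)$.

Given the sample, $\tilde w$ has density $\varphi(\Psi(w))\det\nabla\Psi(w)$. Up to a power of $n$, the determinant is $\det\sum_i\mathcal H_i$. Here $\mathcal H_i\ge0$ is the block of $\nabla X(\pi(w),Z_i)$ parallel to $F$.

Apply the Cauchy–Binet formula to the matrix $(\mathcal H_1^{1/2},\dots,\mathcal H_n^{1/2})$, and group the squared minors by the blocks they use. This gives
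$$\det\nabla\Psi(w)=\sum_{|J|\le d}\mathcal D_J(w),$$
where $\mathcal D_J(w)\ge0$ depends only on $w$ and $(Z_i)_{i\in J}$. If $F$ is a point, only $J=\emptyset$ occurs. Because a density integrates to one,
$$\sum_J\int\mathbb E\big[\mathcal D_J(w)\varphi(\Psi(w))\big]\,dw=1.\tag{11}$$

Abbreviate $X_i=X(\pi(w),Z_i)$ and $Y_i=Y(w,Z_i)$. On $\Omega$, Lemma 3 bounds both $|\sum_JX_i|$ and $|\sum_JY_i|$ by $C_3d\ell$, for all the $w$ and $J$ under consideration. Let $E_J=\{|\sum_JX_i|\le C_3d\ell\}$. For $0<t\le1/\ell$ and $y>0$,
$$\mathbb P\Big(\tilde\Omega,\ \sum_iY(\tilde w,Z_i)>C_3d\ell+y\Big)\le e^{-ty}\sum_J\int_{|w|\le C_2\delta}\mathbb E\Big[\mathcal D_J(w)1_{E_J}e^{t\sum_{i\notin J}Y_i}\varphi(\Psi(w))\Big]dw.\tag{12}$$

Fix $w$ and $J$, and condition on $(Z_i)_{i\in J}$. We apply Lemma 5 to the other $n-|J|$ observations, with
$$s=-n(w-\pi(w))-\sum_{i\in J}X_i.$$
On $E_J$ we have $|s|\le Cn\delta$. Also $|\mathbb EX_i|\le C\delta$, and unit linear forms in $X_i$ have bounded $\psi$-norm. For every unit vector $u$, Lemma 1 and (7) give
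$$\mathbb E\big(u^T(X_i-\partial f(0,Z_i))\big)^2\le C\delta\ell\to0,$$
so $\operatorname{Var}X_i\ge I/(2K)$. All the hypotheses of Lemma 5 therefore hold.

By that lemma and (11), the right side of (12) is at most
$$4\exp(-ty+Ctn\varepsilon+Ct^2n\delta\ell).$$
Take $t=\min(1/\ell,\sqrt{x/(n\delta\ell)})$ and $y=Cn\varepsilon+Ctn\delta\ell+x/t$. The bound becomes $4e^{-x}$. Since $x\ell\le3n\varepsilon$, we have $y\le C(n\varepsilon+\sqrt{xn\delta\ell})$. Repeating the argument with $-v$ proves (b). ∎

*Proof of Proposition 2.* Here we use the original coordinates, in which Lemma 1 holds near $\alpha_*$ with $C$ in place of $6$. By Proposition 1(a), applied with sample size $m$,
$$|\bar\alpha-\alpha_*|\le\bar\delta:=C\sqrt{(d+\ell)/m}$$
with probability tending to one. Condition on such an $\bar\alpha$. In each case let $\Delta$ be the conditional mean of the error. Note that $\sqrt p\,(h+\ell\bar\delta)\to0$.

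For $\widehat V$, Lemma 1 and (7) give $\|\Delta\|\le C\ell\bar\delta$. Fourth moments give $\mathbb E\|\Xi\|_F^2\le Cd^2/m$ and $\mathbb E(v^T\Xi v)^2\le C/m$ for unit $v$. These bounds suffice.

For $\widehat D$, condition (B) gives $\|\Delta\|\le K(\bar\delta+h)$. Put $\mathcal H=\nabla^2f_h(\bar\alpha,Z)\ge0$, so that
$$\mathcal H=-\frac1h\int\partial f(\bar\alpha+hx,Z)\nabla\omega(x)^T\,dx.$$
A beta integral gives $\int\omega(x)(1-|x|^2)^{-1}dx=1+d/4$. Hence $\int|\nabla\omega|\le5d$, and by symmetry $\int|v^T\nabla\omega|\le5\sqrt d$ for unit $v$.

The nonnegative variables $hd^{-1/2}v^T\mathcal Hv$ and $hd^{-1}\operatorname{tr}\mathcal H$ thus have bounded $\psi$-norms. Their means are at most $Ch/\sqrt d$ and $Ch$. By (7) and $\|\mathcal H\|_F\le\operatorname{tr}\mathcal H$,
$$\mathbb E(v^T\Xi v)^2\le\frac{C\ell\sqrt d}{hm}=o(1/p),\qquad\mathbb E\|\Xi\|_F^2\le\frac{Cd^2\ell}{hm}=o(\sqrt p).$$
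Finally, apply (8) to the first variable on a $1/4$-net of the sphere, with $x=3d+\ell$. With high probability $\|\Xi\|\le C(\sqrt\eta+\eta)$, where
$$\eta=\frac{\ell(d+\ell)\sqrt d}{hm}\le\frac{2d^2\ell^{5/2}}m\to0.\qquad∎$$
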